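\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,enumitem}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\hmax}{h_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Polynomial Clustering Time of Doubly Stochastic Mean-Shift\\ under Arbitrary Bandwidth Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doubly Stochastic Mean-Shift (DSMS) moves one random point at a time, using a bandwidth that changes from step to step. Trigano, Sepulcre and Lapidot proved that it eventually forms stable clusters when the bandwidth follows a particular martingale rule, and gave no bound on the number of steps. We prove such a bound for every bandwidth policy, including policies that depend on the past and assign a separate symmetric bandwidth to each pair of points. For $n$ points whose diameter is at most $R$ times the smallest bandwidth, the sample is clustered at all but $n^{O(R^2)}$ steps, for fixed $R$, kernel and precision. The bound holds in every dimension and has exponential tails. The general theory of averaging systems only gives bounds exponential in $n$. We construct pair-dependent policies that need $n^{\Omega(R^2)}$ steps, so the order of the exponent is optimal. For the original rule and the usual kernels the bound improves to $O(n^3)$, and one smooth kernel attains this up to a factor $\log^2 n$.
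\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Mean-shift methods cluster a sample by repeated local averaging, without fixing the number of clusters in advance. The original algorithm \cite{FH} keeps the data fixed, whereas the \emph{blurring mean-shift} (BMS) \cite{Cheng} moves the data points themselves. The convergence of BMS with a constant bandwidth is studied in \cite{Chen,YT}.

Two randomized versions have recently been proposed. The Stochastic Mean-Shift (SMS) \cite{SMS} moves a single random point at each step. The Doubly Stochastic Mean-Shift (DSMS) \cite{DSMS} also redraws the bandwidth. The main theorem of \cite{DSMS} states that the sample almost surely ends up in fixed, well-separated clusters whose diameters tend to zero. It has two limitations. First, it does not bound the number of steps, a question which both papers leave open. Second, its proof needs the inverse squared bandwidth to be a martingale with vanishing increments. This excludes independent draws, periodic schedules, and the data-dependent strategies that \cite{DSMS} suggests for future work.

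The closest other results come from opinion dynamics. A theorem of Touri and Langbort \cite{TL} on random averaging implies that the points converge almost surely, under all the policies considered below. Its proof weights the points geometrically by rank, which loses a factor exponential in the sample size $n$. Chazelle's bounds for deterministic symmetric averaging are also exponential in $n$, and in that generality they have to be \cite{Ch1,Ch2}. Polynomial bounds are known for flat weights and a constant bandwidth, where SMS is the asynchronous Hegselmann--Krause model. At fixed precision, Etesami and Ba\c{s}ar \cite{EB} obtained $O(n^9)$ expected steps, and Berenbrink et al.\ \cite{Ber} improved this to $O(n^5)$. In the synchronous model the worst case is $O(n^4)$ rounds \cite{Mar}, and $\Theta(n^3)$ on the line \cite{BBCN,YG}. The dimension-free bounds among these rest on a monotone energy, and monotonicity is lost when the bandwidth varies freely.

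This paper gives a polynomial bound for samples of bounded diameter that uses no energy function. It relies only on the symmetry of the weights and on the fact that nearby points always interact. We show that the worst-case number of steps at which the sample is not clustered is
\[
n^{\Theta(R^2)},\qquad R=\frac{\text{diameter of the sample}}{\text{smallest bandwidth}},
\]
for large fixed $R$ and $n\to\infty$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). As a complement, we find the optimal exponent $3$ for slowly varying bandwidths, which include the rule of \cite{DSMS}.

Section~\ref{sec:model} describes the algorithm. Section~\ref{sec:theory} states the upper bounds, and Section~\ref{sec:examples} gives the matching examples. All proofs are in the appendix.

\section{Doubly Stochastic mean-shift with a general bandwidth}
\label{sec:model}

The sample consists of $n\ge2$ points $x_1^{(0)},\dots,x_n^{(0)}\in\re^d$. Table~\ref{tab:notations} lists the main notations. We drop the superscript $(k)$ when the step is clear.

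\begin{table}[ht]
\centering
\caption{Main notations}
\label{tab:notations}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$[n]$, $\|\cdot\|$, $e_m$ & $\{1,\dots,n\}$, Euclidean norm, $m$-th basis vector\\
$x_i^{(k)}$, $i_k$ & position of point $i$ and index drawn at step $k$\\
$r_{ij}$, $h_{ij}$, $G_{ij}$ & distance, bandwidth and weight of the pair $(i,j)$\\
$S_i=\sum_jG_{ij}$ & total weight at point $i$, with $1\le S_i\le n$\\
$f_i=\sum_jG_{ij}r_{ij}$ & activity of point $i$\\
$\Delta$, $R=\max\{1,\Delta/\hmin\}$ & initial diameter and relative diameter\\
$\gamma$, $\gamma_\tau$ & $g(1/4)$ and $g\big((1-\tau/\hmax)^2\big)$\\
$N_\tau$ & number of $\tau$-unsettled steps\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}
A weight function is a non-increasing map $g:[0,\infty)\to[0,1]$ with $g(0)=1$ which is positive on $[0,1)$ and zero on $(1,\infty)$. Its profile is the convex function $\kappa(t)=\int_t^\infty g$.
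\end{definition}

Every kernel of \cite{DSMS} gives such a function after normalization. The Bi-, Tri- and Quadweight kernels give $g(t)=(1-t)_+^{a}$ with $a=1,2,3$. Continuity is not required, so flat weights are included.

\subsection{Bandwidth policies}

Fix $0<\hmin\le\hmax$. Let $(\F_k)$ be a filtration. The index $i_k$ is $\F_{k+1}$-measurable, uniform on $[n]$, and independent of $\F_k$.

\begin{definition}
A bandwidth policy is any family of $\F_k$-measurable numbers $h^{(k)}_{ij}=h^{(k)}_{ji}\in[\hmin,\hmax]$. It is global if $h_{ij}^{(k)}=h_k$ does not depend on the pair.
\end{definition}

Thus the bandwidths may depend on the whole past and on extra randomness, but they are chosen before the index is drawn. At step $k$ only the point $i=i_k$ moves, according to
\begin{equation}\label{eq:update}
x_i^{(k+1)}=\frac1{S_i}\sum_{j=1}^nG_{ij}\,x_j^{(k)},
\qquad G_{ij}=g\big(r_{ij}^2/h_{ij}^2\big).
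\end{equation}
The length of this move is at most $f_i$. The convex hull of the sample never grows.

Pair-dependent bandwidths occur for instance in local scaling \cite{ZP}. Symmetry is a natural limit for a general theory, since without it the synchronous Hegselmann--Krause dynamics need not converge \cite{ET}.

\subsection{SMS, DSMS and clustered states}

SMS is the constant policy. DSMS is the global policy $h_{k+1}=h_k/\sqrt{\alpha_k}$, where $\alpha_k$ is uniform on $(1-\delta_k,1+\delta_k)$ given $\F_k$ and $i_k$, and
\begin{equation}\label{eq:rule}
\delta_k=\min\big\{\nu_k,\ (h_k/\hmin)^2-1,\ 1-(h_k/\hmax)^2\big\}
\end{equation}
for a fixed sequence $\nu_k\to0$. For this rule and $\tau<\hmin/2$, Theorem~2 of \cite{DSMS} almost surely provides a partition of $[n]$ and a finite time $K$ after which distances are below $\tau$ inside the classes and above $\hmin-\tau$ between them. The diameters of the classes tend to zero. We measure how often such a clustering fails.

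\begin{definition}
Let $0<\tau\le\hmin/3$. Step $k$ is $\tau$-unsettled if some pair satisfies $\tau\le r_{ij}^{(k)}\le h_{ij}^{(k)}-\tau$, and $\tau$-settled otherwise. We write $N_\tau$ for the number of $\tau$-unsettled steps in the whole infinite run.
\end{definition}

At a settled step the relation $r_{ij}<\tau$ is transitive, because $2\tau\le\hmin-\tau$. Its classes form a clustering of the kind just described, with the current bandwidths in place of $\hmin$.

\section{Theoretical results}
\label{sec:theory}

Unless stated otherwise, the dimension, the sample, the weight function and the policy are arbitrary.

\subsection{Peeling the sample from the outside}
\label{subsec:peeling}

We bound the total activity $\sum_k\sum_if_i^{(k)}$, a weighted form of the total $1$-energy of \cite{Ch1}. Following extreme points is a classical idea \cite{BBCN,Chen}. However, inner points can be pulled outwards again, and an induction over the points would lose a factor at each of its $n$ stages. We induct over $O(R^2)$ spherical shells instead. In a thin shell, each point lies in a small cap cut off by a hyperplane, and all points of this cap interact whatever the bandwidths.

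The next lemma describes one cap. The number $y_i$ should be read as the depth of point $i$ below a hyperplane.

\begin{lemma}\label{lem:cap}
Let $U\subset[n]$ be non-empty and let $\sigma\le\infty$ be a stopping time. For $k<\sigma$, suppose we are given $\F_k$-measurable numbers $y_i^{(k)}\ge0$ $(i\in U)$, an $\F_k$-measurable stochastic matrix $(p_{ij}^{(k)})_{i,j\in U}$, and an $\F_k$-measurable set $C_k\subset U$. Assume the following.
\begin{enumerate}[label=(\alph*)]
\item For $k<\sigma$: $p^{(k)}_{ii}\ge1/n$ for $i\in U$; $p^{(k)}_{ij}\ge\gamma/n$ for $i,j\in C_k$; and $y^{(k)}_i\ge16$ for $i\in U\setminus C_k$.
\item For $k+1<\sigma$: each $j\in U\setminus\{i_k\}$ satisfies $y_j^{(k+1)}\ge y_j^{(k)}$, and belongs to $C_{k+1}$ if and only if it belongs to $C_k$. If $i=i_k\in U$, then $y_i^{(k+1)}\ge\sum_jp^{(k)}_{ij}y_j^{(k)}$.
\end{enumerate}
Then
\[
\E\sum_{k<\sigma}\ \sum_{i:\,y_i^{(k)}\le13}\ \sum_{j\in U}p_{ij}^{(k)}\min\big\{1,|y_i^{(k)}-y_j^{(k)}|\big\}\le\frac{200\,n^7}{\gamma}.
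\]
\end{lemma}

Covering a shell by such caps, we control its activity by the activity further out.

\begin{proposition}\label{prop:shell}
Place the origin at $x_1^{(0)}$, and choose the unit of length so that $\hmin=16$. For $t\ge0$ let
\[
\A(t)=\sum_{k\ge0}\ \sum_{i:\,\|x_i^{(k)}\|^2\ge t}f_i^{(k)}.
\]
Then
\[
1+\E\A(t)\le\frac{2^{23}R^3n^{10}}{\gamma}\,\big(1+\E\A(t+1)\big).
\]
\end{proposition}

\subsection{Clustering and convergence results for arbitrary policies}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds, with $B=(nR/\gamma)^{CR^2}$, for every dimension, sample, weight function and bandwidth policy.
\begin{enumerate}[label=\arabic*$)$]
\item The trajectory has finite expected length:
\[
\E\sum_{k\ge0}\big\|x_{i_k}^{(k+1)}-x_{i_k}^{(k)}\big\|
\le\E\sum_{k\ge0}\sum_{i,j}G_{ij}^{(k)}r_{ij}^{(k)}\le\hmin B.
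\]
\item Let $0<\tau\le\hmin/3$ and $B_\tau=\hmin B/(\tau\gamma_\tau)$. Then $\E N_\tau\le B_\tau$, and
\begin{equation}\label{eq:tail}
\Prob\big(N_\tau\ge s\lceil eB_\tau\rceil\big)\le e^{-s}\qquad(s=1,2,\dots).
\end{equation}
\item Almost surely each $x_i^{(k)}$ has a limit $x_i^\infty$, and every pair satisfies
\[
x_i^\infty=x_j^\infty\qquad\text{or}\qquad\|x_i^\infty-x_j^\infty\|\ge\limsup_{k\to\infty}h_{ij}^{(k)}.
\]
\end{enumerate}
\end{theorem}

Grouping the points by their limits in 3) gives the conclusion of \cite[Theorem~2]{DSMS} for every policy. The new content is in 1) and 2). Item 3) follows from them at once, but it can also be deduced from \cite[Theorem~1]{TL}. The proof gives $C=10^4$, which we have not tried to optimize.

\begin{remark}
For independent bandwidths uniform on $[\hmin,\hmax]$, the limiting clusters are at least $\hmax$ apart. Rule \eqref{eq:rule} behaves differently. There $h_k^{-2}$ is a bounded martingale, so $h_k$ converges, and the clusters are at least $\lim h_k$ apart. In particular, the rule of \cite{DSMS} never keeps exploring a range of scales, whereas Theorem~\ref{thm:main} allows this.
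\end{remark}

\subsection{Submartingale property for slowly varying bandwidths}

For a global bandwidth that does not decrease quickly on average, the exponent can be made independent of $R$. In this subsection we assume that, for some $\lambda\ge0$,
\begin{equation}\label{eq:holder}
g(t)\ge1-\lambda\sqrt t\qquad(t\ge0).
\end{equation}
All the kernels named above satisfy this. Put
\[
D=\hmax+\min\{\Delta,n\hmax\},\qquad
\beta=\frac{2+\lambda}{\gamma},\qquad
M=\Big(2+\frac{(3+\beta)^2}{\kappa(0)}\Big)D^2.
\]
We call a global policy \emph{slow} if, for every $k$,
\begin{equation}\label{eq:slow}
\E\big[h_{k+1}^{-2}\,\big|\,\F_k,i_k\big]\le(1+\eta)\,h_k^{-2},
\qquad\eta=\frac{\kappa(0)\,\hmin^2}{4nM}.
\end{equation}
SMS and DSMS are slow, whether or not $\nu_k\to0$. So is any schedule with $h_{k+1}\ge h_k/\sqrt{1+\eta}$, which may sweep $[\hmin,\hmax]$ forever.

The next proposition combines the submartingale of \cite{DSMS} with the degree-weighted variance that is classical for averaging on a fixed graph.

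\begin{proposition}\label{prop:sub}
Assume \eqref{eq:holder} and \eqref{eq:slow}. There are fixed points $c_1,\dots,c_n\in\re^d$ such that
\[
\Psi_k=\sum_{i,j}\kappa\big((r_{ij}^{(k)})^2/h_k^2\big)\,\big(M-\|x_i^{(k)}-c_i\|^2\big)
\]
stays in $[0,n^2\kappa(0)M]$ and satisfies
\[
\E[\Psi_{k+1}-\Psi_k\mid\F_k]\ge\frac{\kappa(0)}{4n}\sum_{i,j}G^{(k)}_{ij}\big(r^{(k)}_{ij}\big)^2 .
\]
\end{proposition}

\begin{theorem}\label{thm:slow}
Assume \eqref{eq:holder}. For every slow policy, in particular for DSMS, item 2) of Theorem~\ref{thm:main} holds with
\[
B_\tau=\frac{2Mn^3}{\gamma_\tau\tau^2}.
\]
\end{theorem}

For a fixed kernel, bandwidth range and precision, this is $O(n^3\min\{R,n\}^2)$. For flat weights the same proof counts all steps with an interacting pair at distance at least $\tau$. At fixed precision it therefore contains the $O(n^5)$ bound of \cite{Ber}, and improves it whenever $R=o(n)$.

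\subsection{Practical convergence diagnosis}

The first settled step occurs no later than step $N_\tau$. By \eqref{eq:tail}, an algorithm that stops at this step performs at most $\lceil eB_\tau\rceil\lceil\log(1/\varepsilon)\rceil$ updates with probability at least $1-\varepsilon$.

The partition may still change later, but not often. Between two settled steps with different partitions, some distance changes by at least $\hmin/3$. By item 1) of Theorem~\ref{thm:main}, the expected number of such changes is at most $3B$.

The time $K$ of the last change, on the other hand, has no bound that is uniform over samples. Take a continuous $g$, a constant bandwidth $h$, and two points at distance $r<h$. Each step replaces $r$ by $r/(1+g(r^2/h^2))$, so $r$ tends to zero. This map is continuous and fixes $h$. Hence the two points remain separate clusters for an arbitrarily long time if $r$ starts close to $h$. This is why our results are stated for $N_\tau$.

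\section{Worst-case examples}
\label{sec:examples}

One weight function serves for both examples. For $j\ge5$ let $r_j=1-1/j$ and $\varepsilon_j=1/(4j^2)$. Define
\[
g_*(r^2)=
\begin{cases}
1&\text{if }0\le r\le3/4,\\
2^{-j}&\text{if }|r-r_j|\le\varepsilon_j,\\
0&\text{if }r\ge1,
\end{cases}
\]
and fill the gaps with rescaled copies of one smooth monotone step. The gap after the $j$-th plateau has length at least $1/(3j^2)$, so the $p$-th derivative there is $O(2^{-j}j^{2p})$. Hence $g_*$ is $C^\infty$. It satisfies \eqref{eq:holder}, and its profile is admissible in \cite{DSMS}.

\begin{theorem}\label{thm:lower}
Take $g=g_*$ and $\hmin=1$. Each of the following bounds holds with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}[label=\arabic*$)$]
\item For every fixed integer $L\ge2$, there are samples of $n$ points in $\re^L$ with $R\le60\sqrt L$, and policies with $\hmax=120\sqrt L$, such that $N_{1/3}\ge n^{L/2}$.
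\item For the constant bandwidth $1$, there are samples of $n$ points in $\re$ with $R\le5$ such that $N_{1/3}\ge c\,n^3/\log^2n$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

By 1), the exponent $CR^2$ in Theorem~\ref{thm:main} cannot be replaced by $o(R^2)$. By 2), the exponent $3$ in Theorem~\ref{thm:slow} cannot be lowered.

The first example consists of $L$ nested layers of blocks, each of about $m=\Theta(n)$ points. A single point can pull a block outwards by about $1/m$. It can then be brought back by the next layer, which moves by only about $1/m^2$. Each layer thus gains a power of $n$, while adding only a constant to the squared radius. That changing degrees can slow down averaging is known for abstract graphs \cite{OT}. Here the same effect has to be produced with random updates, in a small ball, while nearby points are forced to interact. The second example adapts the heavy ends of the dumbbell of Wedin and Hegarty \cite{WH}.

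\section{Conclusion}

For a sample of bounded diameter, stochastic mean-shift is clustered at all but polynomially many steps, in every dimension and under every symmetric bandwidth policy. The worst-case exponent has order $R^2$ in general, and equals $3$ for slow policies such as the original DSMS rule.

Our $n^{\Omega(R^2)}$ example uses pair-dependent bandwidths. For arbitrary global policies we only know that the worst-case exponent lies between $3$ and $CR^2$. We also do not know whether the exponent $3$ is attained by the Biweight kernel.

\appendix

\section{Proof of Lemma \ref{lem:cap}}

For $k<\sigma$ let
\[
m_k=\min\Big\{16,\ \min_{i\in U}y_i^{(k)}\Big\},\qquad
u_k=\max_{j\in C_k}\Big(\min\{16,y_j^{(k)}\}-m_k\Big),
\]
with $u_k=0$ if $C_k$ is empty. For $k\ge\sigma$ let $m_k=16$ and $u_k=0$. By (b), the sequence $(m_k)$ is non-decreasing in $[0,16]$.

\medskip\noindent\emph{Step 1: a deep point of the cap raises the minimum.}
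Let $T=n^2$. Condition on $\F_k$, suppose $u_k>0$, and let $j$ attain the maximum in $u_k$. Consider the event that all $n$ indices are drawn during steps $k,\dots,k+T-1$, and that $j$ is the last to appear. By symmetry its probability is at least $(1-ne^{-n})/n\ge1/(2n)$. We claim that on this event
\begin{equation}\label{eq:rise}
m_{k+T}\ge m_k+\gamma u_k/n .
\end{equation}

Let $\ell\ge k$ be the first step at which $j$ is drawn. If $\ell\ge\sigma$, then $m_{k+T}=16\ge m_k+u_k$. Otherwise $j$ stays in the cap, with $y_j\ge m_k+u_k$, up to time $\ell$. Take $i\in U\setminus\{j\}$ and consider its last update before step $\ell$. All values at that moment are at least $m_k$. If $i$ is then in the cap, it gives weight at least $\gamma/n$ to $y_j$. If not, it gives weight at least $1/n$ to its own value, which is at least $16\ge m_k+u_k$. In both cases its new value is at least $m_k+\gamma u_k/n$, and it does not decrease up to time $\ell$. This proves \eqref{eq:rise}.

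Hence $\E[m_{k+T}-m_k]\ge\gamma\,\E u_k/(2n^2)$. Since $\sum_k(m_{k+T}-m_k)\le16T$, we get $\E\sum_ku_k\le32n^4/\gamma$. Therefore
\[
Z=16+\sum_ku_k\qquad\text{satisfies}\qquad\E Z\le33n^4/\gamma .
\]

\medskip\noindent\emph{Step 2: counting the updates.}
For $k<\sigma$ and $i\in U$ put
\[
q_i^{(k)}=\sum_{j\in U}p_{ij}^{(k)}\min\{1,y_j^{(k)}-m_k\}\in[0,1].
\]
The steps with $k+1<\sigma$ and $m_k\le13$ form an initial segment of time. Call such a step a \emph{landing} if $i_k\in C_{k+1}$, an \emph{entry} if $i_k\in C_{k+1}\setminus C_k$, and an \emph{exit} if $i_k\in C_k\setminus C_{k+1}$.

At a landing, (b) and $16-m_k\ge1$ give
\[
q_{i_k}^{(k)}\le\min\{16,y_{i_k}^{(k+1)}\}-m_k\le u_{k+1}+m_{k+1}-m_k .
\]
So the sum of $q_{i_k}^{(k)}$ over all landings is at most $Z$. An entry is a landing with $y_{i_k}^{(k)}\ge16$, hence with $q_{i_k}^{(k)}\ge1/n$. There are thus at most $nZ$ entries, and consequently at most $n+nZ$ exits.

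A step $k<\sigma$ with $i_k\in U$ and $y_{i_k}^{(k)}\le13$ has $i_k\in C_k$ and $m_k\le13$. It is a landing, an exit, or the step $\sigma-1$. The sum of $q_{i_k}^{(k)}$ over these steps is therefore at most $Z+(n+nZ)+1\le3nZ$. Since $i_k$ is uniform given $\F_k$,
\[
\E\sum_{k<\sigma}\ \sum_{i:\,y_i^{(k)}\le13}q_i^{(k)}\le3n^2\,\E Z\le99n^6/\gamma .
\]

Finally, $\min\{1,|y_i-y_j|\}\le\min\{1,y_i-m_k\}+\min\{1,y_j-m_k\}$. The first term on the right is at most $nq_i$, because $p_{ii}\ge1/n$. Hence $\sum_jp_{ij}\min\{1,|y_i-y_j|\}\le2nq_i$, and the lemma follows.

\section{Proof of Proposition \ref{prop:shell}}

Let $\rho=16R$. At all times, all norms and all mutual distances are at most $\rho$. The points stay in the linear span of the sample, so we may assume $d\le n$.

\medskip\noindent\emph{Step 1: epochs.}
We cut time into consecutive epochs, the first starting at $0$. For an epoch starting at the stopping time $s$, define
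\[
H=\{i:\|x_i^{(s)}\|^2\ge t+2\},\quad U=[n]\setminus H,\quad
a_k=\sum_{i\in H}f_i^{(k)},\quad b_k=\sum_{l=s}^{k-1}a_l .
\]
Let $\sigma$ be the first $k>s$ with $b_k\ge1/(4\rho)$, or $\infty$ if there is none. The epoch is $[s,\sigma)$, and the next one starts at $\sigma$.

During the epoch a point of $H$ is within $b_k<1/(4\rho)$ of its position at time $s$, so its squared norm is at least $t+1$. Thus the numbers $a_k$, summed over all epochs, total at most $\A(t+1)$. Each finite epoch contributes at least $1/(4\rho)$ to this total. Hence there are at most $1+4\rho\A(t+1)$ epochs.

By symmetry of the weights, the terms $G_{ij}r_{ij}$ with $i\in H$ or $j\in H$ sum to at most $2a_k$ at step $k$. Over all epochs they contribute at most $2\A(t+1)$ to $\A(t)$. For the other terms we shall prove that
\begin{equation}\label{eq:epoch}
\E\Bigg[\sum_{s\le k<\sigma}\ \sum_{\substack{i,j\in U\\ \|x_i^{(k)}\|^2\ge t}}G^{(k)}_{ij}r^{(k)}_{ij}\ \Bigg|\ \F_s\Bigg]\le\Gamma:=\frac{400\rho^2n^{10}}{\gamma}
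\end{equation}
on $\{s<\infty\}$. Summing over the epochs then gives
\[
\E\A(t)\le2\,\E\A(t+1)+\Gamma\big(1+4\rho\,\E\A(t+1)\big).
\]
This implies the proposition, since $2+4\rho\Gamma\le2000\rho^3n^{10}/\gamma\le2^{23}R^3n^{10}/\gamma$.

\medskip\noindent\emph{Step 2: the points of $U$ form an almost closed system.}
Condition on $\F_s$, and assume that $U$ is non-empty. For distinct $i,j\in U$ put $p_{ij}=G_{ij}/S_i$, and put $p_{ii}=1-\sum_{j\in U\setminus\{i\}}p_{ij}$. Then $p_{ij}\ge G_{ij}/n$ for all $i,j\in U$. If $i=i_k\in U$, then \eqref{eq:update} gives
\begin{equation}\label{eq:closed}
\Big\|x_i^{(k+1)}-\sum_{j\in U}p_{ij}x_j^{(k)}\Big\|\le\sum_{j\in H}G_{ij}r_{ij}\le a_k .
\end{equation}
By induction, each $x_i^{(k)}$ with $i\in U$ is within $b_k$ of the convex hull of $\{x_l^{(s)}:l\in U\}$. In particular $\|x_i^{(k)}\|^2\le t+3$ during the epoch.

Suppose that $x=x_i^{(k)}$ satisfies $\|x\|^2\ge t$, with $i\in U$ and $s\le k<\sigma$. Choose $l\in U$ maximizing $x_l^{(s)}\cdot x$. Then $x_l^{(s)}\cdot x\ge\|x\|^2-\rho b_k$, so
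\begin{equation}\label{eq:near}
\|x-x_l^{(s)}\|^2\le\|x_l^{(s)}\|^2-\|x\|^2+2\rho b_k<4 .
\end{equation}

\medskip\noindent\emph{Step 3: caps.}
Let $z$ be one of the at most $2n^2$ points $x_l^{(s)}\pm e_m$, with $l\in U$ and $m\in[d]$. Note that $\|z\|\le2\rho$. For $i\in U$ and $s\le k<\sigma$ define
\[
y_i^z=\|x_i-z\|^2+\big(t+3-\|x_i\|^2\big)+4\rho b_k,
\qquad C_k=\{i\in U:\|x_i-z\|\le4\}.
\]

We check the hypotheses of Lemma~\ref{lem:cap}, with time counted from $s$. We have $y_i^z\ge\|x_i-z\|^2$, so $y_i^z\ge0$ on $U$ and $y_i^z\ge16$ outside $C_k$. Two points of $C_k$ are within $8=\hmin/2$ of each other, so their weight is at least $\gamma$. This proves (a). Next, $y_i^z-4\rho b_k$ is an affine function of $x_i$, whose gradient $-2z$ has norm at most $4\rho$. The increase $4\rho a_k$ of the last term therefore compensates the error in \eqref{eq:closed}. This proves (b).

Since $G_{ij}\le np_{ij}$ and $|y_i^z-y_j^z|=2|z\cdot(x_i-x_j)|\le4\rho^2$, the lemma gives
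\begin{equation}\label{eq:onecap}
\E\Bigg[\sum_{s\le k<\sigma}\ \sum_{\substack{i,j\in U\\ y_i^z\le13}}G_{ij}\,|y_i^z-y_j^z|\ \Bigg|\ \F_s\Bigg]\le\frac{800\rho^2n^8}{\gamma}.
\end{equation}

Now let $i\in U$ satisfy $\|x_i\|^2\ge t$, and take $l$ as in \eqref{eq:near}. For each of the $2d$ points $z=x_l^{(s)}\pm e_m$ we have $\|x_i-z\|\le3$, hence $y_i^z\le9+3+1=13$. For fixed $m$, the two values of $y_i^z-y_j^z$ differ by $4\,e_m\cdot(x_i-x_j)$. Consequently
\[
r_{ij}\le\sum_{m=1}^d|e_m\cdot(x_i-x_j)|\le\frac14\sum_{z:\,y_i^z\le13}|y_i^z-y_j^z| .
\]
Summing \eqref{eq:onecap} over $z$ proves \eqref{eq:epoch}.

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Use the normalization of Proposition~\ref{prop:shell}. We have $\A(t)=0$ for $t>256R^2$. Since $n\ge2$, the factor in the proposition is at most $(nR/\gamma)^{33}$. Applying it at most $257R^2$ times gives $\E\A(0)\le B$ with $C=10^4$. After restoring the unit of length, this proves 1).

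An unsettled step has a pair with $G_{ij}r_{ij}\ge\gamma_\tau\tau$. Hence 1) gives $\E N_\tau\le B_\tau$. For the tail, let $q=\lceil eB_\tau\rceil$ and restart the process just after its $(sq)$-th unsettled step. This is a stopping time. The restarted process satisfies the same hypotheses, with diameter at most $\Delta$. Markov's inequality gives
\[
\Prob\big(N_\tau\ge(s+1)q\big)\le e^{-1}\,\Prob(N_\tau\ge sq)\qquad(s\ge0),
\]
which proves 2).

By 1), the trajectory almost surely has finite length, so it converges. Also $G_{ij}^{(k)}r_{ij}^{(k)}\to0$ almost surely. Suppose that $0<\|x_i^\infty-x_j^\infty\|<\limsup_kh_{ij}^{(k)}$. Along a subsequence, $r_{ij}/h_{ij}$ then stays below a constant less than $1$, and $G_{ij}r_{ij}$ stays away from zero. This contradiction proves 3).

\section{Proof of Proposition \ref{prop:sub}}

\noindent\emph{The centers.}
We choose the $c_i$ so that, at all times, $\|x_i-c_i\|\le D$, and $c_i=c_j$ whenever $G_{ij}>0$. If $\Delta\le n\hmax$, take $c_i=x_1^{(0)}$ for all $i$. Otherwise start with a ball of radius zero at each sample point. While two balls are within distance $\hmax$, replace them by a ball containing both, whose radius is at most the sum of their radii plus $\hmax/2$. The final balls have radii at most $n\hmax$ and are more than $\hmax$ apart. By \eqref{eq:update}, no point ever leaves its ball. Let $c_i$ be the center of the ball of point $i$.

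Put $\Lambda_i=M-\|x_i-c_i\|^2\in[M-D^2,M]$. The bounds on $\Psi_k$ follow.

\medskip\noindent\emph{The profile.}
Write $\kappa_0=\kappa(0)\le1$. We have
\begin{equation}\label{eq:profile}
|\kappa(t)-\kappa_0g(t)|\le\beta\,g(t)\sqrt t\qquad(t\ge0).
\end{equation}
Indeed, for $t\ge1/4$ both $\kappa(t)$ and $\kappa_0g(t)$ lie in $[0,g(t)]$. For $t\le1/4$ the left side is at most $t+\lambda\sqrt t$, and $g(t)\ge\gamma$.

Fix a step $k$ and write $h=h_k$. Put
\[
K_i=\sum_j\kappa(r_{ij}^2/h^2),\qquad Q_i=\sum_jG_{ij}r_{ij}^2,\qquad Q=\sum_iQ_i .
\]
Then $|K_i-\kappa_0S_i|\le\beta f_i/h$ by \eqref{eq:profile}, and $f_i^2\le S_iQ_i$ by the Cauchy--Schwarz inequality.

\medskip\noindent\emph{One update.}
Condition on $\F_k$ and on $i_k=i$, and mark values after the step with a prime. Point $i$ moves by $v_i=S_i^{-1}\sum_jG_{ij}(x_j-x_i)$, and $\|v_i\|\le h$. The function $\kappa$ is convex and non-increasing, with subgradient $-g$. Jensen's inequality and \eqref{eq:slow} give, for every pair $(a,b)$,
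\begin{equation}\label{eq:jensen}
\E\,\kappa\Big(\frac{r_{ab}'^2}{h_{k+1}^2}\Big)\ge\kappa\Big(\frac{(1+\eta)r_{ab}'^2}{h^2}\Big)
\ge\kappa\Big(\frac{r_{ab}^2}{h^2}\Big)+G_{ab}\,\frac{r_{ab}^2-(1+\eta)r_{ab}'^2}{h^2}.
\end{equation}

Let $w_j=2v_i\cdot(x_j-x_i)-\|v_i\|^2$. Then $w_j=r_{ij}^2-r_{ij}'^2$ for $j\ne i$, while $w_i\le0$ and $\sum_jG_{ij}w_j=S_i\|v_i\|^2$. In particular $\sum_{a,b}G_{ab}r_{ab}'^2\le Q$. Multiply \eqref{eq:jensen} by $\Lambda_a'$ and sum over $(a,b)$. This gives
\begin{equation}\label{eq:three}
\E\Psi_{k+1}-\Psi_k\ge K_i(\Lambda_i'-\Lambda_i)+\frac1{h^2}\sum_jG_{ij}w_j(\Lambda_i'+\Lambda_j)-\frac{\eta MQ}{h^2},
\end{equation}
where we have added the non-positive term $j=i$.

We have $\Lambda_i'-\Lambda_i=-2(x_i-c_i)\cdot v_i-\|v_i\|^2$, and its absolute value is at most $2D\|v_i\|$. So the first term of \eqref{eq:three} is at least
\[
-2\kappa_0S_i(x_i-c_i)\cdot v_i-\kappa_0S_i\|v_i\|^2-2\beta D\|v_i\|f_i/h .
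\]
If $G_{ij}>0$, then $|w_j|\le3h\|v_i\|$ and $|\Lambda_j-\Lambda_i|\le2Dr_{ij}$. Replacing $\Lambda_j$ by $\Lambda_i$ therefore shows that the second term is at least
\[
2(M-D^2)S_i\|v_i\|^2/h^2-6D\|v_i\|f_i/h .
\]
The two error terms involving $f_i$ add up to
\[
\frac{2(3+\beta)D\|v_i\|f_i}{h}\le\frac{\kappa_0}2Q_i+\frac{2(3+\beta)^2D^2}{\kappa_0h^2}S_i\|v_i\|^2 .
\]
By the choice of $M$, and since $D\ge h$, the total coefficient of $S_i\|v_i\|^2$ is non-negative. Hence
\[
\E[\Psi_{k+1}-\Psi_k\mid\F_k,\,i_k=i]\ge-2\kappa_0S_i(x_i-c_i)\cdot v_i-\frac{\kappa_0}2Q_i-\frac{\eta MQ}{h^2}.
\]

By symmetry of the weights, $-2\sum_iS_i(x_i-c_i)\cdot v_i=Q$. Averaging over $i$ gives the lower bound $\kappa_0Q/(2n)-\eta MQ/\hmin^2=\kappa_0Q/(4n)$.

\section{Proof of Theorem \ref{thm:slow}}

Summing Proposition~\ref{prop:sub} over $k$ gives $\E\sum_k\sum_{i,j}G_{ij}r_{ij}^2\le4n^3M$. Each unsettled step contributes at least $2\gamma_\tau\tau^2$, so $\E N_\tau\le B_\tau$. Condition \eqref{eq:slow} is preserved when the process is restarted at a stopping time. The tail bound then follows as in the proof of Theorem~\ref{thm:main}.

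\section{Proof of Theorem \ref{thm:lower}}

We use the following properties of $F(u)=\cosh(\theta\|u\|)$, for $\theta>0$. It is smooth and convex, and
\begin{equation}\label{eq:cosh}
F(u+s)\le e^{\theta\|s\|}F(u),\qquad
\|\nabla F\|\ge\theta(F-1),\qquad
\|\nabla^2F\|\le\theta^2F .
\end{equation}

\subsection*{Proof of 1)}

Here the constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $L$.

\medskip\noindent\emph{Step 1: the sample.}
Let $V_l$ be the span of $e_1,\dots,e_l$ in $\re^L$. Fix numbers $20\le b_1<\dots<b_{2L}\le21$. Define the following subsets of $V_l$:
\[
Z_l=\{\pm b_{2l-1}\}^{l-1}\times\{\pm8\}\quad(1\le l\le L),
\qquad P_l=\{\pm b_{2l}\}^l\quad(1\le l<L).
\]
Let also $P_0=\{\pm e_1/4\}$. For $0\le l<L$, the set $P_l$ lies in the interior of the convex hull of $Z_{l+1}$, relative to $V_{l+1}$.

Let $m=\lfloor n/2^{L+2}\rfloor$. At each site of $Z_l$ place a \emph{block} of $m$ points. At each site of $P_l$ place one point, called a \emph{carrier}, whose \emph{home} is that site. These blocks and carriers have \emph{level} $l$. Place all remaining points at $30e_1$. All norms are at most $30\sqrt L$, so $R\le60\sqrt L$. We write $\mu_z$ for the current mean of the block with site $z$.

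\medskip\noindent\emph{Step 2: the carriers can correct any displacement.}
For $z\in Z_l$, let $z'$ be the site obtained by changing the sign of the $l$-th coordinate. Let $1\le l<L$, and let $\xi=(\xi_z)_{z\in Z_l}$ be a family of vectors in $V_l$. Put
\[
\Phi_\xi(p,z)=\tfrac34\,\xi_z\cdot(p-z)+\tfrac14\,\xi_{z'}\cdot(p-z').
\]
We claim that, for some $c_0>0$ depending only on $L$,
\begin{equation}\label{eq:span}
\min_{p\in P_l,\ z\in Z_l}\Phi_\xi(p,z)\le-c_0\sum_{z\in Z_l}\|\xi_z\| .
\end{equation}

By homogeneity and compactness, it suffices to show that $\Phi_\xi\ge0$ on $P_l\times Z_l$ forces $\xi=0$. This inequality extends to all $p$ in the cube spanned by $P_l$. Write $z=x+8e_l$, $z'=x-8e_l$ and $p=x+q$. The inequalities for $z$ and $z'$ read
\[
(3\xi_z+\xi_{z'})\cdot q\ge8(3t-t'),\qquad(\xi_z+3\xi_{z'})\cdot q\ge8(t-3t'),
\]
where $t=\xi_z\cdot e_l$ and $t'=\xi_{z'}\cdot e_l$. The choices $q=\pm20e_l$ give $20|3t+t'|\le8|3t-t'|$ and $20|t+3t'|\le8|t-3t'|$. Hence $40\max\{|t|,|t'|\}\le32\max\{|t|,|t'|\}$, so $t=t'=0$. As $x$ is interior to the cube, $q$ ranges over a neighborhood of $0$ in $V_l$. Thus $3\xi_z+\xi_{z'}=\xi_z+3\xi_{z'}=0$, which proves the claim.

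\medskip\noindent\emph{Step 3: the policy.}
Let $\zeta\in(0,1/4)$ be a small constant depending only on $L$. Let $\sigma$ be the first time at which a point of some block is farther than $\zeta$ from its site. From time $\sigma$ on, all bandwidths equal $1$. Before $\sigma$, the policy maintains the following properties.
\begin{itemize}
\item Both carriers of level $0$ are at home, and the remaining points stay at $30e_1$.
\item For $l\ge1$, all points of level $l$ lie in $V_l$.
\item At most one carrier of each level $l\ge1$ is away from home, and its $l$-th coordinate has absolute value in $[3,5]$.
\end{itemize}

Under these conditions all distances exceed $1$, except within a block, among the points at $30e_1$, and between the two carriers of level $0$. These exceptional distances are at most $1/2$. We give them bandwidth $1$, hence weight $1$. Any other pair has weight $0$ for bandwidth $1$ and weight $1$ for bandwidth $\hmax$. By continuity it can be given any weight in $[0,1]$.

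To \emph{link} a carrier to a block with weight $\omega$ means to give weight $\omega$ to each of the $m$ pairs between them. All the adjustable weights are zero, except for the following links.

\begin{enumerate}[label=(\roman*)]
\item \emph{Weak links.} Consider a carrier of level $l$, with home $p$, which is away or has level $0$. Let $q$ be its position in the first case, and the position $-p$ of the other carrier in the second. Link it to the blocks $z\in Z_{l+1}$ with weights $\omega_z\ge0$ such that
\[
\sum_zm\,\omega_z(\mu_z-p)=p-q,\qquad\omega_z=O(1/m).
\]
This is possible because, for small $\zeta$, the convex hull of the $\mu_z$ contains a ball of $V_{l+1}$ of fixed radius around $p$. For definiteness take the non-negative solution of least norm. If this carrier is drawn, it lands exactly at $p$.

\item \emph{Strong links.} Let $F(u)=\cosh(\sqrt m\,\|u\|)$ and $\xi_z=\nabla F(\mu_z-z)$. For each level $1\le l<L$ whose carriers are all at home, toss an independent coin with success probability $\pi_l=m^{-l/2}$. On success, take a pair $(p,z)$ attaining the minimum in \eqref{eq:span}. Link the carrier at $p$ to the blocks $z$ and $z'$, with weights $3/4$ and $1/4$. If this carrier is drawn, it lands in $V_l$ within $\zeta+O(1/m)$ of $(3z+z')/4$, whose $l$-th coordinate is $\pm4$.
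\end{enumerate}
Blocks of level $l$ are linked only to carriers lying in $V_l$. The three properties are therefore preserved when $m$ is large.

\medskip\noindent\emph{Step 4: the drift of one level.}
Let $a_l\in\{0,1\}$ indicate that a carrier of level $l$ is away. By convention $a_0=1$, $\pi_0=1$ and $a_L=0$. For $1\le l\le L$ put
\[
W_l=\sum_{z\in Z_l}\frac1m\sum_{i\text{ in block }z}F(x_i-z)
\ \ge\ \sum_{z\in Z_l}F(\mu_z-z),
\]
where the inequality is Jensen's. Consider a step before $\sigma$, and mark values after it with a prime. If a point of block $z$ is drawn, it moves to $\mu_z+s_z$, where
\[
s_z=\frac{\sum_j\omega_j(x_j-\mu_z)}{m+\sum_j\omega_j}
\]
and $j$ runs over the carriers linked to this block, with weights $\omega_j$. Given the links, we thus have
\[
n\,\E[W_l'-W_l]=\sum_{z\in Z_l}F(\mu_z-z+s_z)-W_l .
\]

Suppose there is no strong link at level $l$. Then $\|s_z\|\le Ca_{l-1}/m^2$. By \eqref{eq:cosh}, the right side is at most $\alpha a_{l-1}W_l$, with $\alpha=Cm^{-3/2}$.

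Suppose there is a strong link. Then $s_z=O(1/m)$ for all $z\in Z_l$, and \eqref{eq:span} gives
\[
\sum_z\xi_z\cdot s_z\le\frac{-c_0+O(\zeta+1/m)}{m}\sum_z\|\xi_z\|
\le-\frac{c_0}{2\sqrt m}\sum_z\big(F(\mu_z-z)-1\big),
\]
provided $\zeta$ is small and $m$ is large. By \eqref{eq:cosh}, the second-order Taylor remainder for block $z$ is $O(F(\mu_z-z)/m)$. So the right side is at most $-cW_l/\sqrt m+1$.

From now on expectations also average over the coins of the current step. Put $\beta_l=c\pi_l/\sqrt m$ for $l<L$, and $\beta_L=0$. We have shown that
\begin{equation}\label{eq:W}
n\,\E[W_l'-W_l]\le\big(\alpha a_{l-1}-\beta_l(1-a_l)\big)W_l+1 .
\end{equation}
The policy also gives
\begin{equation}\label{eq:a}
n\,\E[a_l'-a_l]=\pi_l(1-a_l)-a_l\qquad(1\le l<L).
\end{equation}
In particular $n\,\E[a_l'-a_l]\le\pi_l-a_l$, and this inequality holds for $l=0$ as well.

\medskip\noindent\emph{Step 5: conclusion.}
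Let $Y_l=(1+2\alpha a_{l-1}+\beta_la_l/2)\,W_l$. For large $m$ the first factor lies in $[1,2]$. A step moves only one point, so it changes at most one of the two factors. Hence \eqref{eq:W} and \eqref{eq:a} give
\begin{align*}
n\,\E[Y_l'-Y_l]&\le2+\Big(2\alpha a_{l-1}-\beta_l(1-a_l)+2\alpha(\pi_{l-1}-a_{l-1})+\frac{\beta_l}2(1-2a_l)\Big)W_l\\
&=2+\big(2\alpha\pi_{l-1}-\beta_l/2\big)W_l .
\end{align*}
Here $\alpha\pi_{l-1}=Cm^{-1-l/2}$. For $l<L$ we have $\beta_l=cm^{-1/2-l/2}$, so the coefficient of $W_l$ is negative when $m$ is large. Thus $Y=\sum_lY_l$ satisfies
\[
n\,\E[Y'-Y]\le2L+Cm^{-1-L/2}\,Y
\]
before $\sigma$. Let $T=\lceil n^{L/2}\rceil$. Since $Tm^{-1-L/2}\to0$, iterating gives $\E Y^{(T\wedge\sigma)}\le CT$. On $\{\sigma\le T\}$ we have $Y^{(\sigma)}\ge\cosh(\zeta\sqrt m)/m$. Therefore
\[
\Prob(\sigma\le T)\le\frac{CTm}{\cosh(\zeta\sqrt m)}\longrightarrow0 .
\]
Every step before $\sigma$ is $1/3$-unsettled, because the carriers of level $0$ are at distance $1/2$. This proves 1).

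\subsection*{Proof of 2)}

For large $n$, choose $j\ge5$ so that $m=2^{j-1}$ satisfies $2m+2\le n<4m+2$. Write $r=r_j$ and $\varepsilon=\varepsilon_j$. Place one point at each of $\pm r/4$, a block of $m$ points at each of $\pm5r/4$, and the remaining points at $3$. Let $u_i=x_i-x_i^{(0)}$, and let $\sigma$ be the first time at which some $|u_i|$ exceeds $\varepsilon/2$.

Before $\sigma$ the weights are constant. They equal $1$ between points that start together, and between the two central points. They equal $2^{-j}=1/(2m)$ between a central point and the block on its side. All others vanish. An update therefore has the form
\[
u_i'=\frac1{S_i}\sum_lG_{il}u_l+s_i,
\]
where $s_i$ is the shift of point $i$ in the initial state. For a central point, the two pulls $r/2$ and $m\cdot r/(2m)$ cancel, so $s_i=0$. For every other point $|s_i|\le1/(2m^2)$.

Let $W=\sum_iS_i\cosh(m^2u_i)$, with the $S_i$ fixed at their initial values. By \eqref{eq:cosh}, convexity and the symmetry of the weights,
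\[
\sum_iS_i\cosh(m^2u_i')\le e^{1/2}\sum_{i,l}G_{il}\cosh(m^2u_l)=e^{1/2}W .
\]
Hence $\E[W'\mid\F_k]\le(1+1/n)W$ before $\sigma$. Initially $W\le n^2$, and at time $\sigma$ we have $W\ge\frac12e^{m^2\varepsilon/2}$. For $T=\lfloor nm^2\varepsilon/4\rfloor$ this gives
\[
\Prob(\sigma\le T)\le2n^2e^{T/n-m^2\varepsilon/2}\le2n^2e^{-m^2\varepsilon/4}\longrightarrow0 .
\]
Before $\sigma$ the distance between the central points lies in $[1/3,2/3]$, so every step is $1/3$-unsettled. Since $T\ge c\,n^3/\log^2n$, this proves 2).

\end{document}
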